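# Estimating the Unknown Error Distribution in Blind Isotonic Regression: A Staircase of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the collective deconvolution model of Shah and Song, the rows of a noisy $m\times n$ matrix are unknown increasing functions of a latent column feature, and nearby columns substitute for repeated measurements. We ask how accurately the noise distribution itself can be learned from such a matrix when $m\le n$. We show that the minimax error, for both the noise density and the noise variance, forms an infinite staircase. For every odd $q$, it equals $m^{-q}$ up to logarithmic factors throughout the range $m^{q^2-q/2}\le n\le m^{q^2+q/2}$. Between the first two steps it equals $m^{-1/2}n^{-1/3}$, and between later steps we determine it to within a factor $m$. Consequently, the error is $\exp\{-(1+o(1))\sqrt{\log m\,\log n}\}$ whenever $\log\log n\ll\log m\ll\log n$. The estimator runs in polynomial time.

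## 1 Introduction

Deconvolution recovers the distribution of a signal from observations corrupted by additive noise. When the noise distribution is unknown, it is usually learned from repeated measurements, whose differences contain no signal.

Shah and Song [1] observed that exact repetition is unnecessary. If all rows of a matrix increase with a common latent column feature, then the columns can be sorted by their averages, and neighbors in this order behave almost like replicates. They estimate the noise from such pairs as a step toward estimating the signal distributions.

In this paper the noise distribution is the target. With $m$ true replicates of each of $n$ units, its variance can be estimated with error $(mn)^{-1/2}$. Approximate replicates give error about $1/m$, because a column can be located only to within about $m^{-1/2}$. These rates agree for square matrices and are far apart when $n\gg m$. We show that neither describes what is possible for wide matrices.

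### 1.1 Our Contribution

We prove upper and lower bounds on the minimax risk (Theorems 1 and 2), summarized in Table 1. There are infinitely many ranges in which multiplying the number of columns by a power of $m$ improves the risk by at most a polylogarithmic factor.

**Table 1.** Minimax risk for the noise density and variance when $n=m^x$. Logarithmic factors are omitted.

| Range | Minimax risk |
|---|---|
| $1\le x\le 3/2$ | $m^{-1}$ |
| $3/2\le x\le 15/2$ | $m^{-1/2}n^{-1/3}$ |
| $15/2\le x\le 21/2$ | $m^{-3}$ |
| $q^2-q/2\le x\le q^2+q/2$, with $q=5,7,9,\dots$ | $m^{-q}$ |
| $\log\log n\ll\log m\ll\log n$ | $\exp\{-(1+o(1))\sqrt{\log m\log n}\}$ |

Both bounds concern how long a curve must be to imitate independent noise. The column means lie on a curve in $\mathbb R^m$. We show that a short curve cannot imitate much noise through its moments of order $2s$, and we construct curves of nearly the critical length that do so.

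Our bounds do not match between the later steps, where their exponents of $m$ differ by less than one. The lower bound is proved for supersmoothness of order two.

### 1.2 Related Work

#### 1.2.1 Deconvolution

The closest work is [1], whose noise estimator adapts that of Delaigle, Hall and Meister [2]. We use its model and its sorting step. Section 5.2 shows that the error bound stated there for the noise characteristic function cannot hold for very wide matrices.

Gassiat, Le Corff and Lehéricy [3] prove identifiability under unknown noise for signals with dependent coordinates, which covers our model with two rows. They obtain logarithmic rates for the signal density in fixed dimension; see also [4]. Our extrapolation from low frequencies follows an idea of Meister [5].

#### 1.2.2 Variance Estimation and Statistical Seriation

With observed covariates, a rough regression function limits variance estimation, and lower bounds are obtained by matching moments [6, 7, 8]. Kotekal [9] treats a single Gaussian sequence with bounded means, and Shen [10] treats a single high-dimensional observation.

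For a permuted monotone matrix, residuals from the seriation estimator of [11] give error $m^{-1}+n^{-2/3}$, up to logarithms. We know of no earlier minimax analysis of the noise distribution in our model as both dimensions grow.

#### 1.2.3 Moment Matrices and Designs

Algorithm 2 localizes the noise estimator of probabilistic PCA [12]. Algorithm 3 is a multivariate version of Lindsay's estimator for finite normal mixtures [13], analyzed in [14]. Our analysis extends the dimension count behind Stroud's cubature bound [15] from finite sets to curves.

Small sets that imitate product measures are classical [16, 17], and design curves are studied in [18]. Our curve uses the sets of Bose and Chowla [19], in the manner of Rudin [20].

## 2 Problem Setup

### 2.1 Model: the Latent Variable Model

Let $\theta_1,\dots,\theta_n$ be unobserved, independent and uniform on $[0,1]$, and let $A(i,j)=g_i(\theta_j)$. In [1], the $g_i$ are slices of a bivariate function with no regularity in its row argument. We treat them as fixed unknown functions, and consider random row features in Section 5.2.

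#### 2.1.1 Measurement Model

We observe $Z(i,j)=A(i,j)+N(i,j)$ when $M(i,j)=1$. The $M(i,j)$ are Bernoulli$(p)$, and all features, mask entries and noise entries are independent. The noise entries have a common unknown law, whose characteristic function $\phi$ and moment generating function satisfy
$$B^{-1}e^{-\gamma|t|^\beta}\le\phi(t)\le Be^{-\gamma|t|^\beta},\qquad \mathbb Ee^{tN}\le e^{\sigma^2t^2/2}\qquad(t\in\mathbb R).\tag{1}$$
In particular, $N$ is symmetric and has a bounded continuous density $f_N$.

#### 2.1.2 Regularity Assumptions

For constants $0<L_0<L_1\le D$, we assume
$$|g_i|\le D,\qquad L_0\le\frac{g_i(u)-g_i(u')}{u-u'}\le L_1\qquad(u\ne u').\tag{2}$$
The parameters in (1) and (2), and $p$, are fixed and known. Constants $c,C,C_0,C_1$ depend only on them. Unless stated otherwise, $n\ge C_0$ and $(\log n)^{C_0}\le m\le n$, with $C_0$ sufficiently large.

### 2.2 Problem Statement

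With suprema over all models satisfying (1) and (2), define
$$\mathrm{Risk}_D=\inf_{\hat f}\sup\mathbb E\|\hat f-f_N\|_\infty,\qquad \mathrm{Risk}_V=\inf_{\hat v}\sup\mathbb E|\hat v-\operatorname{Var}N|.$$
Statements about $\mathrm{Risk}$ apply to both.

**Question.** How do these risks depend on $m$ and $n$, and can an efficient algorithm attain them?

## 3 Algorithm

We first estimate
$$v(t)=\frac{1-\phi(t)^2}{t^2},\qquad v(0)=\operatorname{Var}N,$$
at one frequency $t$, in three scenarios of increasing width. We then recover the density. The algorithm is indexed by an odd integer $q=2s+1\ge1$, which we call *admissible* if $m^{q/2}\le n$.

**Notation.** Put $d=\lceil m/2\rceil$ and $k=\lfloor n/\sqrt m\rfloor$. Let
$$Y(i,j)=\frac{e^{\mathrm itZ(i,j)}-1}{\mathrm it},$$
with $Y=Z$ at $t=0$. Given $\theta_j$, this variable has variance $v(t)\le\sigma^2$ and mean $\mu_i(\theta_j)$, where $\mu_i$ is bounded and $L_1$-Lipschitz. All estimates of $v(t)$ are clipped to $[0,\sigma^2]$.

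**Sorting.** The rows $i>d$ are used only to compute
$$\bar Z_j=\frac1{p(m-d)}\sum_{i>d}M(i,j)Z(i,j).$$
Relabel the columns so that $\bar Z_1\le\dots\le\bar Z_n$.

### 3.1 Scenario 1: Nearly Square Matrices

Here it suffices to difference neighbors, as in [1].

**Algorithm 1** ($q=1$). Return
$$\hat v_1(t)=\frac1{2p^2d\lfloor n/2\rfloor}\sum_{i\le d}\ \sum_{j\text{ even}}M(i,j)M(i,j-1)\,|Y(i,j)-Y(i,j-1)|^2.$$

### 3.2 Scenario 2: Moderately Wide Matrices

We work with the first $k$ columns and center them using the next $k$. Define $y_1,\dots,y_k\in\mathbb C^d$ by
$$\bar Y_i=\frac1{pk}\sum_{j=k+1}^{2k}M(i,j)Y(i,j),\qquad y_j(i)=\frac{M(i,j)}p\big(Y(i,j)-\bar Y_i\big).$$

**Algorithm 2** ($q=3$).

1. Form $k^{-1}\sum_jy_jy_j^*$ and multiply its diagonal by $p$. Call the result $\hat\Sigma$.
2. Set $r=\min\{\lceil(n/m^{3/2})^{1/6}\rceil,\lfloor d/2\rfloor\}$.
3. Return the mean $\hat v_3(t)$ of the $d-r$ smallest eigenvalues of $\hat\Sigma$.

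### 3.3 Scenario 3: Very Wide Matrices

We now use products of entries from distinct rows. Their second moments depend on the fluctuations of $Y$ only through $v(t)$. We subtract as much variance as positivity of the moment matrix permits.

**Algorithm 3** ($q=2s+1\ge5$).

1. For $S,S'\subset[d]$ of size at most $s$, define
$$\hat G_\tau(S,S')=\frac1k\sum_{j\le k}\ \prod_{i\in S\setminus S'}y_j(i)\prod_{i\in S'\setminus S}\overline{y_j(i)}\prod_{i\in S\cap S'}\big(p|y_j(i)|^2-\tau\big).$$
2. Set $\eta=(\log n)^{C_1s}(m^{q/2}/n)^{1/2}$, with $C_1$ sufficiently large.
3. Return as $\hat v_q(t)$ the largest $\tau\in[0,\sigma^2]\cap n^{-1}\mathbb Z$ with $\hat G_\tau\succeq-\eta I$, or zero if there is none.

For admissible $q$, these matrices have at most $m^s\le n$ rows. The running time is therefore polynomial in $n$, uniformly in $q$.

### 3.4 Estimation of the Noise Density

Residuals from local averaging consist of noise plus a small contamination. The characteristic function of the contamination is nearly a polynomial, so a few low frequencies determine it.

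**Algorithm 4.**

1. For $i\le d$ and even $j$, let $\hat A(i,j)$ be the average of $M(i,j')Z(i,j')/p$ over the $k$ odd indices $j'$ nearest to $j$. Set
$$\hat\chi(t)=\frac1{pd\lfloor n/2\rfloor}\sum_{i\le d}\ \sum_{j\text{ even}}M(i,j)\cos\big(t(Z(i,j)-\hat A(i,j))\big).$$
2. For $a=1,\dots,4q$, set $t_a=a/(4q\sigma)$ and $\hat\phi_a=\max\{1/4,\,1-t_a^2\hat v_q(t_a)\}^{1/2}$.
3. Let $\hat\psi$ be the polynomial of degree less than $4q$ with $\hat\psi(t_a)=\hat\chi(t_a)/\hat\phi_a$.
4. With $T=(2\log n/\gamma)^{1/\beta}$, return
$$\hat f_q(z)=\frac1\pi\int_0^T\frac{\hat\chi(t)\cos(tz)}{\max\{\hat\psi(t),1/2\}}\,dt.$$

## 4 Main Results

### 4.1 Definitions of Key Quantities

Let $x=\log n/\log m$. For odd $q$, define
$$\overline\delta_q=\begin{cases}m^{-1},&q=1,\\ m^{-3}+m^{-1/2}n^{-1/3},&q=3,\\ m^{-q}+(m^{q/2}/n)^{1/(q-1)},&q\ge5,\end{cases}\qquad \underline\delta_q=\min\big\{m^{-q},\,(m^{3q/2}n)^{-1/(q+2)}\big\}.$$
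Comparing exponents gives
$$\overline\delta_q\le2m^{-q}\ \text{ if }x\ge q^2-\tfrac q2,\qquad \underline\delta_q=m^{-q}\ \text{ if }x\le q^2+\tfrac q2.\tag{3}$$
For the lower bound we assume
$$\beta=2,\qquad\gamma=\tfrac12,\qquad B\ge4,\qquad\sigma^2\ge2.\tag{4}$$
This is a class around the standard normal law. Rescaling gives the other values of $\gamma$.

### 4.2 Theorem Statements

**Theorem 1.** For every admissible $q$ and every model satisfying (1) and (2),
$$\mathbb E\|\hat f_q-f_N\|_\infty+\mathbb E|\hat v_q(0)-\operatorname{Var}N|\le(\log n)^{Cq}\,\overline\delta_q.$$

The proof is in Appendices A and B.

**Theorem 2.** Under (4), for every admissible $q$,
$$\mathrm{Risk}\ge2^{-q}(\log n)^{-C}\,\underline\delta_q.$$

The proof is in Appendices C and D.

### 4.3 Implications

We assume (4) in this subsection.

#### 4.3.1 On the Noise Distribution

**Corollary 1.** For bounded $x$, up to powers of $\log n$,
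$$\mathrm{Risk}\asymp m^{-q}\ \text{ if $q$ is odd and }|x-q^2|\le\tfrac q2,\qquad \mathrm{Risk}\asymp m^{-1/2}n^{-1/3}\ \text{ if }\tfrac32\le x\le\tfrac{15}2.$$
At all remaining $x$, the exponents of $m$ in the best bounds from Theorems 1 and 2 differ by less than one.

*Proof.* The first rate follows from (3), and the second from comparing $\overline\delta_3$ with $\underline\delta_1$. Between steps $q\ge3$ and $q+2$, the gap in exponents is at most
$$\frac{x+3q/2}{q+2}-\max\Big\{q,\ \frac{x-(q+2)/2}{q+1}\Big\}.$$
This is largest at $x=q^2+3q/2+1$, where it equals $(q+1)/(q+2)$. ∎

**Corollary 2.** If $\log\log n\ll\log m\ll\log n$, then
$$\log(1/\mathrm{Risk})\sim\sqrt{\log m\,\log n}.$$
Moreover, $\mathrm{Risk}\ge n^{-o(1)}$ for every sequence $m=n^{o(1)}$, including bounded ones.

*Proof.* Let $q$ be the largest odd integer not exceeding $\sqrt x$. Apply (3), using Theorem 1 with $q$ and Theorem 2 with $q+2$. For large $x$, this gives
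$$\big|\log(1/\mathrm{Risk})-\sqrt x\log m\big|\le2\log m+C\sqrt x\log\log n.$$
The right side is $o(\sqrt x\log m)$. The last assertion follows because the risk is nonincreasing in $m$. ∎

#### 4.3.2 On the Signal Distributions

Differencing estimates the variance of a row's signal at the rate $n^{-1/2}$, up to logarithms, when $m\ge n^{1/2}$. The true threshold is $m=n^{1/3}$.

**Corollary 3.** For fixed $x\ge1$, the variance of $g_1(\theta_1)$ can be estimated with worst-case error $n^{-1/2}(\log n)^{O(1)}$ if and only if $x\le3$.

*Proof.* The sum $\operatorname{Var}g_1(\theta_1)+\operatorname{Var}N$ can be estimated from the first row with error $Cn^{-1/2}$. It therefore suffices to consider $\mathrm{Risk}_V$. Use $\overline\delta_1$ for $x\le2$, $\overline\delta_3$ for $2\le x\le3$, and $\underline\delta_1$ for $x>3$. ∎

## 5 Further Results on Two Variants of the Model

Both arguments below refer to the construction in Appendix C.

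### 5.1 Gaussian Noise

The first three rates in Table 1 remain optimal when the noise is known to be Gaussian with variance in $[1,2]$.

To see this, replace each noise law in the construction by the Gaussian law of equal variance. The first three moments agree, so (8) bounds the squared Hellinger distance per entry by $C\epsilon^8$. The total is $Cmn\epsilon^8$. This is $O(m^{-3/2})$ for $q=1$, and $O(m^{-1/2})$ for $q=3$ and $n\le m^{21/2}$. The proof of Theorem 1 still applies, since it does not use the lower bound on $\phi$ in (1).

### 5.2 Random Row Features

Suppose that the $g_i$ are drawn independently from an unknown distribution, as in [1]. Theorem 1 holds conditionally on them. Theorem 2 holds unchanged for $q=1$, because the priors then have independent, identically distributed rows.

For general $q$, perform the construction with $10m^2\le n$ rows and sample $m$ of them uniformly. The sampled rows are distinct with probability at least $0.95$. Theorem 2 therefore holds with $10m^2$ in place of $m$. Thus the rates for $x\le15/2$ are unchanged. In the regime of Corollary 2, $\log(1/\mathrm{Risk})/\sqrt{\log m\log n}$ lies asymptotically in $[1,\sqrt2]$.

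This requires a correction to the second theorem of [1, Section 4]. For $n=m^{50}$, that theorem asserts that $\phi(1)$ is estimated to within $(mn)^{-1/4+o(1)}$ with probability tending to one. Our construction with $q=5$, together with (11), forces error $n^{-1/5-o(1)}$ with probability bounded away from zero. The discrepancy arises in [1, Appendix E], where a bias term in the pointwise lemma is omitted from the uniform version. This does not contradict their logarithmic upper bound for the signal distributions.

## 6 Discussion

### 6.1 Summary of the Results

We have determined the minimax exponent for $m\le n\le m^{21/2}$, on infinitely many later intervals, and asymptotically for very wide matrices. In particular, differencing neighbors is optimal up to logarithms when $n\le m^{3/2}$, and can be improved by a polynomial factor beyond that point.

### 6.2 Interpretation of the Results

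Informally, a column can be located within a window of length $m^{-1/2}$. Imitating the first $2s+1$ moments of $m$ independent variables requires about $m^s$ oscillations in that window. The slope constraint limits their amplitude to $m^{-s-1/2}$, and hence their variance to $m^{-q}$. This much signal variance can pass for noise until there are enough columns to detect the next even moment.

The exact exponent between the later steps remains open, as do lower bounds for $\beta<2$ and the dependence on a vanishing $p$.

## A Prelude to the Proof of Theorem 1: A Single Frequency

**Proposition 1.** For admissible $q$ and every real $t$,
$$\mathbb E|\hat v_q(t)-v(t)|\le(\log n)^{Cq}\,\overline\delta_q.$$

Write $v=v(t)$. "With high probability" means with probability at least $1-Cn^{-2}$. The exceptional events are negligible because $\overline\delta_q\ge(mn)^{-1/2}\ge1/n$. Admissibility also gives $q\le\log n$.

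### A.1 Support Lemmas to Control the Sampling Error

**Lemma 1.** With high probability, after sorting, $\max_j|\theta_j-j/n|\le C\sqrt{\log n/m}$.

*Proof.* Let $\bar g$ be the average of the $g_i$ with $i>d$. Sub-Gaussian concentration gives $\max_j|\bar Z_j-\bar g(\theta_j)|\le C\sqrt{\log n/m}$. The same bound then holds between the order statistics of these two sequences. Since $\bar g$ has slope at least $L_0$, we obtain $|\theta_j-\theta_{(j)}|\le C\sqrt{\log n/m}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $|\theta_{(j)}-j/n|\le C\sqrt{\log n/n}$. ∎

Condition on the features and the rows $i>d$, on the event of Lemma 1. The remaining mask and noise entries keep their original joint law.

For $q\ge3$, condition also on $\bar Y$, and put $x_j=\mathbb Ey_j=\mu(\theta_j)-\bar Y$. Here $k\ge m$. Lemma 1 and concentration of $\bar Y$ show that, with high probability,
$$\max_{i,\,j\le k}|x_j(i)|\le C\sqrt{\log n/m},\quad\text{and }x_1,\dots,x_k\text{ lie on a curve of length }\Lambda\le C\sqrt{\log n}.\tag{5}$$

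Consider multi-affine polynomials $P(z)=\sum_{|S|\le s}P_Sz^S$ on $\mathbb C^d$, with $\|P\|^2=\sum_S|P_S|^2$. Identify a Hermitian matrix $Q$ with the form $Q(P)=\sum Q(S,S')P_S\overline{P_{S'}}$. Define
$$G(P)=\frac1k\sum_j|P(x_j)|^2,\qquad(H_\tau Q)(P)=\sum_S\tau^{|S|}Q(\partial_SP),$$
where $\partial_S=\prod_{i\in S}\partial_i$. Since $\partial_i^2P=0$, the binomial theorem gives
$$H_\tau H_{\tau'}=H_{\tau+\tau'},\qquad(H_\tau I)(P)=\sum_S(1+\tau)^{|S|}|P_S|^2,\qquad\|H_\tau Q\|\le(1+|\tau|)^s\|Q\|.\tag{6}$$

**Lemma 2.** Let $q=2s+1\ge3$ be admissible, and define $\hat G_\tau$ and $\eta$ as in Algorithm 3. Under (5), with high probability,
$$\|\hat G_\tau-H_{v-\tau}G\|\le\eta\qquad\text{for all }\tau\in[0,\sigma^2].$$

*Proof.* Expanding the products gives $\hat G_\tau=H_{-\tau}\hat G_0$. Since $\mathbb E\,p|y_j(i)|^2=|x_j(i)|^2+v$, we also have $\mathbb E\hat G_0=H_vG$.

Let $\Phi_j=(y_j^S)_{|S|\le s}$ and $\hat Q=k^{-1}\sum_j\Phi_j\Phi_j^*$. Then $\hat G_0(S,S')=p^{|S\cap S'|}\hat Q(S,S')$, or equivalently
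$$\hat G_0(P)=\sum_S(p-1)^{|S|}\hat Q(z^S\partial_SP).$$
Because $\sum_S\|z^S\partial_SP\|^2\le2^s\|P\|^2$, the norm in the lemma is at most $C^s\|\hat Q-\mathbb E\hat Q\|$.

Cauchy–Schwarz gives $|P(z)|^2\le(1+|z|^2)^s\|P\|^2$. By independence of the coordinates, (5) and (6),
$$\mathbb E|P(y_j)|^2=\sum_S|\partial_SP(x_j)|^2\prod_{i\in S}\operatorname{Var}y_j(i)\le(C\log n)^s\|P\|^2.$$
Replace $\Phi_j$ by zero if $\max_i|y_j(i)|>\log^2n$. This event has probability at most $Cme^{-c\log^4n}$, and $\mathbb E|\Phi_j|^4\le(Csm)^{2s}$. The replacement therefore changes nothing with high probability, and changes $\mathbb E\hat Q$ by at most $1/n$. Afterwards $|\Phi_j|^2\le b:=(2m\log^4n)^s$.

The matrix Bernstein inequality [21] states that independent centered Hermitian matrices $X_j$ of dimension at most $n$, with $\|X_j\|\le b$ and $\|\sum\mathbb EX_j^2\|\le w$, satisfy
$$\mathbb P\Big(\Big\|\sum X_j\Big\|>u\Big)\le2n\exp\Big(-\frac{u^2}{2w+2bu/3}\Big).$$
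Apply it with $w=kb(C\log n)^s$. Since $m^s/k\le2m^{q/2}/n\le2$, we obtain $\|\hat Q-\mathbb E\hat Q\|\le(\log n)^{Cs}(m^{q/2}/n)^{1/2}$ with high probability. ∎

### A.2 Support Lemma to Control the Bias

The next lemma is deterministic. It bounds the variance that can be subtracted from a measure on a short curve.

**Lemma 3.** Let $x_1,\dots,x_k$ lie on a curve of length $\Lambda$ in $\mathbb C^d$, and let $1\le s\le d/2$. If $\delta,\eta>0$ and $H_{-\delta}G\succeq-\eta I$, then
$$\delta\le\max\bigg\{(1+\delta)(2\eta)^{1/s},\ \frac{30s^2\Lambda^2}{d\binom ds^2}\bigg\}.$$

*Proof.* Assume $\delta>(1+\delta)(2\eta)^{1/s}$. Put $Q=H_{-\delta}G+\eta I\succeq0$, and define the Hilbert norm
$$\|P\|_*^2=(H_\delta Q)(P)=G(P)+\eta\sum_S(1+\delta)^{|S|}|P_S|^2.$$
Positivity of $Q$ gives
$$\sum_i\|\partial_iP\|_*^2=\sum_S|S|\delta^{|S|-1}Q(\partial_SP)\le\frac s\delta\|P\|_*^2.$$
Thus the derivative $\partial_h=\sum_ih_i\partial_i$ satisfies
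$$\|\partial_hP\|_*\le|h|\sqrt{s/\delta}\,\|P\|_*.\tag{7}$$

Let $\mathcal H_a$ be the space of homogeneous multi-affine polynomials of degree $a$. For $P\in\mathcal H_s$, keeping the terms with $|S|=s$ in $H_\delta Q$ gives $\|P\|_*^2\ge\delta^sQ(1)\|P\|^2\ge\delta^s\|P\|^2$. Our assumption on $\delta$ then implies $G(P)\ge\frac12\|P\|_*^2$.

Choose $\lfloor\frac12\binom ds\rfloor$ points forming a $\rho$-net of the curve, with $\rho\le\frac32\Lambda/\binom ds$. The polynomials in $\mathcal H_s$ that vanish on the net form a subspace $\mathcal V$ of dimension at least $\frac12\binom ds$.

For a subspace $\mathcal U$, set $K_{\mathcal U}(z)=\sup\{|P(z)|^2:P\in\mathcal U,\ \|P\|_*\le1\}$. This equals the sum of $|P(z)|^2$ over a $*$-orthonormal basis of $\mathcal U$. Hence
$$\frac1k\sum_jK_{\mathcal V}(x_j)\ge\frac14\binom ds,\qquad\frac1k\sum_jK_{\mathcal H_a}(x_j)\le\binom da.$$

For each $j$, choose a net point $x_j+h$ with $|h|\le\rho$. Every $P\in\mathcal V$ satisfies $P(x_j)=-\sum_{a=1}^s\partial_h^aP(x_j)/a!$. By (7),
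$$K_{\mathcal V}(x_j)^{1/2}\le\sum_{a=1}^s\frac{(\rho\sqrt{s/\delta})^a}{a!}K_{\mathcal H_{s-a}}(x_j)^{1/2}.$$
Take root mean squares over $j$, and use $\binom d{s-a}\le(2s/d)^a\binom ds$. This yields
$$\tfrac12\le\exp\big(\rho s\sqrt{2/(d\delta)}\big)-1.$$
Therefore $\delta\le13\rho^2s^2/d$, which proves the lemma. ∎

### A.3 Completing the Proof of Proposition 1

*Case $q=1$.* By Lemma 1, the conditional bias is $O(\log n/m)$. The conditional standard deviation is $O((mn)^{-1/2})=O(1/m)$.

*Case $q=3$.* Write $\hat\Sigma=\Sigma+vI+E$, where $\Sigma=k^{-1}\sum_jx_jx_j^*$. Lemma 2 gives $\|E\|\le\eta$, and the scalar Bernstein inequality gives $|\operatorname{tr}E|\le C\sqrt{d\log n/k}\le\eta$.

Every $x_j$ is within $\Lambda/r$ of the span of $r$ net points. The $d-r$ smallest eigenvalues of $\Sigma$ therefore sum to at most $\Lambda^2/r^2$. Subtracting the $r$ largest eigenvalues from the trace and using Weyl's inequality, we obtain
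$$|\hat v_3(t)-v|\le\frac{\Lambda^2/r^2+(r+1)\eta}{d-r}\le(\log n)^C\,\overline\delta_3.$$

*Case $q\ge5$.* By Lemma 2, every grid point $\tau\le v$ is feasible, so $\hat v_q(t)\ge v-1/n$. If $\delta=\hat v_q(t)-v>0$, then $H_{-\delta}G\succeq-2\eta I$. Lemma 3, together with (5) and $\binom ds\ge(d/s)^s$, gives
$$\delta\le C\eta^{1/s}+(Cs)^{2s+2}m^{-q}\log n\le(\log n)^{Cq}\,\overline\delta_q.\qquad∎$$

## B Proof of Theorem 1

The variance bound is Proposition 1 at $t=0$.

For the density, note that $k\ge\sqrt m/2$. By Lemma 1 and sub-Gaussian concentration, with high probability all the errors $|\hat A(i,j)-A(i,j)|$ are at most $\rho:=Cm^{-1/4}\sqrt{\log n}$. This event is determined by the features, the rows $i>d$ and the odd columns. Expectations below are restricted to it. Its complement contributes at most $1/n$, since $\|\hat f_q\|_\infty\le CT$.

Given these variables, $\hat\chi(t)$ has mean $\phi(t)\psi(t)$ and standard deviation at most $C(mn)^{-1/2}$. Here $\psi(t)$ is the average of $\cos(t(A(i,j)-\hat A(i,j)))$. We have $|\psi^{(4q)}|\le\rho^{4q}$. Also $\psi\ge1/2$ on $[0,T]$, because $T\rho\le1$ for large $C_0$.

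Since $\phi(t_a)\ge1-\sigma^2t_a^2/2\ge1/2$, we have $|\hat\phi_a-\phi(t_a)|\le t_a^2|\hat v_q(t_a)-v(t_a)|$. Proposition 1 therefore gives
$$\mathbb E|\hat\psi(t_a)-\psi(t_a)|\le(\log n)^{Cq}\,\overline\delta_q.$$
On $[0,T]$, each Lagrange basis polynomial is bounded by $(4q\sigma T)^{4q}\le(\log n)^{Cq}$. The interpolation remainder for $\psi$ is at most $(T\rho)^{4q}\le(\log n)^{Cq}m^{-q}$. Thus the last display holds at every $t\in[0,T]$, with a larger $C$.

Finally,
$$\left|\frac{\hat\chi}{\max\{\hat\psi,1/2\}}-\phi\right|\le2|\hat\chi-\phi\psi|+2|\hat\psi-\psi|\quad\text{on }[0,T],$$
and (1) gives $\int_T^\infty\phi\le C/n$. Fourier inversion completes the proof. ∎

## C Proof of Theorem 2

We may take $p=1$, since the mask can be simulated. We construct two priors on the row functions, each paired with a fixed noise law. Set
$$K=2\lceil3\log n\rceil,\qquad J=K^4,\qquad W=\lceil(1+L_1)\sqrt m\rceil,\qquad F=(q+1)(2m)^s,$$
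$$R=\big\lceil(n/m^{q^2+q/2})^{1/(2q+4)}\big\rceil,\qquad\epsilon=(J^4WRF)^{-1}.$$
Let $U$ be uniform on $[0,1]$. Let $\xi^*,\xi^{**}\in\mathbb R^m$ have independent coordinates distributed as $\sin2\pi U$, and let $\mathsf G\sim\mathcal N(0,I_m)$. These variables are mutually independent.

For a bounded random vector $V$ independent of $\mathsf G$, the density of $V+\mathsf G$ relative to the law of $\mathsf G$ is $h_V(z)=\mathbb Ee^{\langle V,z\rangle-|V|^2/2}$. Its Hermite expansion, with components $h_{V,r}$ of degree $r$, satisfies
$$h_V=\sum_\alpha\frac{\mathbb EV^\alpha}{\alpha!}\mathrm{He}_\alpha,\qquad\langle h_{V,r},h_{V',r}\rangle=\frac{\mathbb E\langle V,V'\rangle^r}{r!}\tag{8}$$
for independent $V,V'$. Inner products of functions are taken in Gaussian $L^2$. The same formulas hold for centered Gaussian $V$ of small variance.

### C.1 Technical Lemmas

These three lemmas are proved in Appendix D. We write $\{\cdot\}$ for the fractional part.

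**Lemma 4.**

(a) There is a random variable $X$ on $[0,1]$, with density $1+O(1/K)$, such that $\{JX\}$ is uniform and $\mathbb E[X^j\mid\{JX\}]=1/(j+1)$ for $0\le j\le K$.

(b) There are $w^0,w^1\in[1/(4J),1]^J$, with respective sums $\Omega_0=J/2$ and $\Omega_1=J/2+1/(4J)$, such that $\sum_a(w_a^0)^j=\sum_a(w_a^1)^j$ for $2\le j\le K$.

**Lemma 5.** There are positive integers $a_1,\dots,a_m\le F$ such that $\xi(u)=(\sin2\pi a_iu)_{i\le m}$ satisfies $\mathbb E\xi(U)^\alpha=\mathbb E(\xi^*)^\alpha$ whenever $|\alpha|\le q$. The identity also holds when $|\alpha|\le2q$ and all entries of $\alpha$ are even.

**Lemma 6.** There is a function $e$, with $\|e\|_1\le n^{-3}$ and $\int z^2e(z)\,dz=0$, having the following property. For every $\epsilon'\in[0,\epsilon]$, adding $e$ to the density of $\mathsf G_1+\epsilon'\xi_1^*$ gives a probability density satisfying (1) under (4).

### C.2 Definition of the Two Priors

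For $b\in\{0,1\}$, put $\epsilon_b=\epsilon(\Omega_b/\Omega_1)^{1/(q+1)}$.

A *block of type $b$* is a random curve $\Gamma^b_\omega:[0,1]\to\mathbb R^m$. Split $[0,1]$ into $J$ intervals of lengths $w^b_a/\Omega_b$. On the $a$th interval, the curve is a linearly reparametrized copy of $\epsilon_b\,\omega_a\circ\xi$. Here $\omega_1,\dots,\omega_J$ are independent and uniform on $\{\pm1\}^m$, and $\circ$ is the coordinatewise product. Every piece starts and ends at zero.

Under hypothesis $b$, for each *cell* $\ell\in\{0,\dots,W-1\}$, let $\Gamma_\ell:[0,1]\to\mathbb R^m$ concatenate $R$ independent blocks of type $b$ on equal subintervals. Let $\mathsf Q$ be the quantile function of $(\ell+X)/W$, where $\ell$ is uniform and $X$ is independent of it and given by Lemma 4. Writing $W\mathsf Q(\theta)=\ell+X$, define
$$(g_i(\theta))_{i\le m}=\bar L\,\mathsf Q(\theta)\mathbf 1+\Gamma_\ell(\{JX\}),\qquad\bar L=\frac{L_0+L_1}2.$$
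We have $\mathsf Q'=1+O(1/K)$. The second term is continuous, with coordinatewise slope $O(WJ\cdot R\cdot J^2\cdot F\epsilon)=O(1/J)$. Since $g_i(0)=0$, condition (2) holds for large $n$.

The noise in a column is distributed as $\mathsf G+\epsilon_{1-b}\xi^*$. Thus the two amplitudes exchange roles between the hypotheses. We apply the correction from Lemma 6 at the end.

### C.3 Support Lemma to Compare Two Blocks

Given $\omega$, put
$$V^b=\Gamma^b_\omega(U)+\epsilon_{1-b}\xi^*,\qquad V_*=\epsilon_0\xi^*+\epsilon_1\xi^{**},\qquad\Delta^b=h_{V^b}-h_{V_*}.$$
The function $\Delta^b$ is random through $\omega$ only.

**Lemma 7.** With $\lambda=2n/(WR^2)$,
$$\sum_{j\ge1}\frac{\lambda^j}{j!}\big\|\mathbb E(\Delta^0)^{\otimes j}-\mathbb E(\Delta^1)^{\otimes j}\big\|^2\le C(2^{-K}+m\epsilon^4).$$

*Proof. Step 1: the leading component.* Since $\xi(1-u)=-\xi(u)$, the vectors $V^b$ and $V_*$ are symmetric. By Lemma 5, $\Delta^b$ has components only in even degrees $r\ge q+1$. The first is
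$$\Delta^b_{q+1}=\frac{\epsilon^{q+1}}{\Omega_1}\sum_aw_a^b\,\Psi(\omega_a),\qquad\Psi(\omega_a)=\sum_{|\alpha|=q+1}\omega_a^\alpha\,\frac{\mathbb E\xi(U)^\alpha-\mathbb E(\xi^*)^\alpha}{\alpha!}\,\mathrm{He}_\alpha.$$
The second assertion of Lemma 5 gives $\mathbb E\Psi=0$. The $j$th cumulant tensor of $\Delta^b_{q+1}$ is $\sum_a(w_a^b)^j$ times a tensor independent of $b$, and it vanishes for $j=1$. By Lemma 4(b), $\Delta^0_{q+1}$ and $\Delta^1_{q+1}$ have the same moment tensors up to order $K$.

*Step 2: overlaps.* Fix $b$, and let $\Delta,\Delta'$ correspond to independent signs $\omega,\omega'$. Define
$$\nu=16m\epsilon^4,\qquad\zeta=\max\Big\{1,\ \frac1m\max_{a,a'}\sup_{u,u'}\langle\omega_a\circ\xi(u),\,\omega'_{a'}\circ\xi(u')\rangle^2\Big\}\le m.$$
Each inner product here is a Rademacher sum with variance at most $m$. It is $2\pi Fm$-Lipschitz in each of $u,u'$, and $F\le n^3$. Approximating it to within $1$ on a grid of polynomial size gives $\mathbb Ee^{\zeta/8}\le n^C$. By Jensen's inequality,
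$$\mathbb Ee^{\zeta/(C\log n)}\le3.\tag{9}$$

Condition on the signs. Let $V$ be distributed as $V^b$ with signs $\omega$, or as $V_*$. Let $V'$ be independent and defined likewise with $\omega'$. Then $\langle V,V'\rangle$ is a sum of four inner products. For even $r\ge2s+2$, each has $r$th moment at most
$$(r-1)!!\,(m\epsilon^4)^{r/2}\zeta^{r/2-s}.$$
Indeed, a term involving a copy of $\xi^*$ is conditionally a sum of independent symmetric variables bounded by $\epsilon^2$. Its even moments are at most those of $\mathcal N(0,m\epsilon^4)$. A term involving two blocks has square at most $m\epsilon^4\zeta$. By Lemma 5, its $2s$th moment equals that of $\epsilon_b^2\langle\xi^*,\xi^{**}\rangle$.

Minkowski's inequality now gives $0\le\mathbb E\langle V,V'\rangle^r/r!\le\frac12\nu^{r/2}\zeta^{r/2-s}$. By (8), $|\langle\Delta_r,\Delta'_r\rangle|\le\nu^{r/2}\zeta^{r/2-s}$.

Write $O_1=\langle\Delta_{q+1},\Delta'_{q+1}\rangle$ and $O_2=\langle\Delta,\Delta'\rangle-O_1$. Since $\nu\zeta\le16m^2\epsilon^4\le1/2$,
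$$|O_1|\le\nu^{s+1}\zeta,\qquad|O_2|\le2\nu^{s+2}\zeta^2\le\nu^{s+1}\zeta.\tag{10}$$

*Step 3: summation.* We have $\nu\le16J^{-16}R^{-4}m^{-4s-1}$. The choice of $R$ therefore gives
$$\kappa:=\lambda\nu^{s+1}\le\frac{32J^{-16}\,n}{R^{2q+4}m^{q^2+q/2}}\le32J^{-16}.$$
Decompose $\Delta^{\otimes j}$ into $\Delta_{q+1}^{\otimes j}$ and an orthogonal remainder. By Step 1, the leading terms for the two types cancel in expectation when $j\le K$. For either type, (9) and (10) bound the other leading terms by
$$\sum_{j>K}\frac{\lambda^j}{j!}\mathbb EO_1^j\le2^{-K}\mathbb Ee^{2\kappa\zeta}\le3\cdot2^{-K}.$$
The expected remainder has squared norm $\mathbb E[(O_1+O_2)^j-O_1^j]$. The remainders thus contribute
$$\mathbb E\big[e^{\lambda(O_1+O_2)}-e^{\lambda O_1}\big]\le2\kappa\nu\,\mathbb E\big[\zeta^2e^{2\kappa\zeta}\big]\le C\nu.\qquad∎$$

### C.4 Completing the Proof of Theorem 2

Under hypothesis $b$, a column has the law of
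$$\frac{\bar L(\ell+X)}W\mathbf 1+\Gamma_\ell(U)+\epsilon_{1-b}\xi^*+\mathsf G,\qquad U=\{JX\}.$$
Replace $X$ in the first term by an independent uniform variable. Given $\ell,U,\xi^*$ and the signs, this changes only a one-dimensional Gaussian mixture along $\mathbf 1$. After translation, the two mixing laws are supported in $[0,1]$, and their first $K$ moments agree by Lemma 4(a). By (8), the change in total variation is at most $(\sum_{j>K}1/j!)^{1/2}\le n^{-2}$ per column.

It therefore suffices to compare the following reduced experiments. Draw the signs of all $WR$ blocks. Then, $n$ times independently, choose a block uniformly and reveal its cell together with a draw of its vector $V^b+\mathsf G$. This description also makes sense when the blocks have different types, so we change their types one at a time.

Consider one block, in cell $\ell_0$, and condition on the signs of all the others. Take densities relative to the uniform law on cells times the law of $\mathsf G$. Let $f$ be the density of one observation when this block uses $V_*$. Every vector $V$ involved is symmetric with $|V|^2\le4m\epsilon^2$, so $f\ge e^{-2m\epsilon^2}\ge1/2$.

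If the block has type $b$, its likelihood ratio against $f$ is $1+u_b$, where
$$u_b=\frac{\mathbf 1\{\ell=\ell_0\}\,\Delta^b}{Rf}.$$
The function $u_b$ has mean zero under $f$. The linear map $\Delta^b\mapsto u_b$, into $L^2(f)$, has squared norm at most $2/(WR^2)$. Expand the $n$-fold likelihood ratios into orthogonal products. The squared $L^2$ distance between their averages over the block's signs is
$$\sum_{j=1}^n\binom nj\big\|\mathbb Eu_0^{\otimes j}-\mathbb Eu_1^{\otimes j}\big\|^2_{L^2(f^{\otimes j})},$$
which is at most the sum in Lemma 7.

Summing over the blocks, the total variation between the two hypotheses is at most
$$2/n+CWR\big(2^{-K/2}+\sqrt m\,\epsilon^2\big)=o(1).$$
Here we used $WR\le Cn$, $2^{-K/2}\le n^{-2}$ and $\sqrt m\,\epsilon\le WR\epsilon\le J^{-4}$. Correcting both noise laws by Lemma 6 adds at most $2mn\cdot n^{-3}=o(1)$.

The correction is the same under both hypotheses. Hence the two noise laws differ in their variance, in $f_N(0)$ and in $\phi(1)$ by at least
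$$c(\epsilon_1^2-\epsilon_0^2)\ge\frac{c'\epsilon^2}{qJ^2}\ge2^{-q}(\log n)^{-C}m^{-q}R^{-2}\ge2^{-q-2}(\log n)^{-C}\underline\delta_q.\tag{11}$$
Le Cam's two-point inequality, applied to the two mixtures, proves the theorem. ∎

## D Supplement to the Proof of Theorem 2: Deferred Proofs

### D.1 Proof of Lemma 4

Expansion in Legendre polynomials shows that a polynomial $P$ of degree at most $K$ on $[0,1]$ satisfies $\|P'\|_2\le CK^2\|P\|_2$ and $\|P\|_\infty\le(K+1)\|P\|_2$.

For nodes $z_a\in[(a-1)/J,a/J]$, put $\langle P,Q\rangle_z=J^{-1}\sum_aP(z_a)Q(z_a)$. For such polynomials,
$$\Big|\langle P,Q\rangle_z-\int_0^1PQ\Big|\le\frac{\|(PQ)'\|_1}J\le\frac{CK^2}J\|P\|_2\|Q\|_2.$$
Thus $\langle\cdot,\cdot\rangle_z$ is an inner product whose norm is within a factor $1+O(K^{-2})$ of the $L^2$ norm.

(a) For $u\in[0,1)$, take $z_a=(a-1+u)/J$. Let $P_u$ represent the functional $Q\mapsto\int_0^1Q-\langle1,Q\rangle_z$ in this inner product. It depends continuously on $u$, and $\|P_u\|_\infty\le CK^3/J=C/K$. Give $X$ the density $1+P_u(z_a)$ at $z_a$. The identity $\langle1+P_u,Q\rangle_z=\int_0^1Q$ proves both claims.

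(b) Let $P_z$ represent $Q\mapsto Q(0)$ in $\langle\cdot,\cdot\rangle_z$. It depends smoothly on $z$, and $\|P_z\|_\infty\le2(K+1)^2\le J$. Starting from $w_a^0=(a-\frac12)/J$, solve $\dot z_a=P_z(z_a)/J$ for time $1/(4J)$. All speeds are at most one, so the nodes stay in their intervals. Along the solution, $\sum_az_a$ has derivative one, and $\sum_az_a^j$ has derivative zero for $2\le j\le K$. Take $w^1$ to be the endpoint. ∎

### D.2 Proof of Lemma 5

We choose the $a_i$ so that $\sum_ic_ia_i\ne0$ for every integer vector $c$ with $0<\|c\|_1\le q$. For $s=0$, take $a_i=1$.

For $s\ge2$ and every prime $P$, the Bose–Chowla theorem [19] provides $P$ integers in $[1,P^s]$ whose multisets of size $s$ have distinct sums. This is trivial for $s=1$. Choose a prime $m\le P<2m$, take $m$ of these integers $b_1,\dots,b_m$, and set $a_i=b_i+q(2m)^s$.

Suppose $\sum c_ia_i=0$ and $\|c\|_1\le q$. Since $|\sum c_ib_i|<q(2m)^s$, we must have $\sum c_i=0$. The positive and negative parts of $c$ then define multisets of the $b_i$ with equal sums and equal size at most $s$. Padding both to size $s$ with a common element shows that $c=0$.

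Now expand $\prod_i\sin^{\alpha_i}(2\pi a_iu)$ into exponentials $e^{2\pi\mathrm iu\sum c_ia_i}$, where $|c_i|\le\alpha_i$ and $c_i\equiv\alpha_i\pmod2$. If $|\alpha|\le q$, only $c=0$ survives integration, exactly as for independent phases. If all $\alpha_i$ are even and $|\alpha|\le2q$, apply the same argument to $c/2$. ∎

### D.3 Proof of Lemma 6

Let $\varphi_\tau$ be the $\mathcal N(0,\tau)$ density, and set
$$e=\sum_{a=0}^K(-1)^a\binom Ka\varphi_{1+2aK\epsilon^2}.$$
Its Fourier transform is $e^{-t^2/2}(1-e^{-K\epsilon^2t^2})^K$, so its integral and second moment vanish.

Since $K$ is even, $e$ is a $K$th forward difference in the variance. The heat equation gives $e=(K\epsilon^2)^K\,\mathbb E\varphi_\tau^{(2K)}$ for a random $\tau\in[1,2]$. Hence both $\|e\|_1$ and $\|e\|_\infty$ are at most
$$(2K^2\epsilon^2)^K\le\exp(-10K)\le n^{-3}.$$
The zeros of $\mathrm{He}_{2K}$ lie in $[-\sqrt{8K},\sqrt{8K}]$, so $e(z)\ge0$ for $|z|\ge4\sqrt K$. For $|z|\le4\sqrt K$, the density of $\mathsf G_1+\epsilon'\xi_1^*$ is at least $\exp(-8K-2)$. The corrected function is therefore a probability density.

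Its characteristic function is
$$e^{-t^2/2}\Big[\mathrm J_0(\epsilon't)+(1-e^{-K\epsilon^2t^2})^K\Big],$$
where the Bessel function $\mathrm J_0$ takes values in $[-1/2,1]$. The first term in brackets is at least $3/4$ when $|\epsilon t|\le1$. The second lies in $[0,1]$ and is at least $3/4$ when $|\epsilon t|\ge1$. The bracket therefore lies in $[1/4,2]$.

Finally, the moment generating function is at most
$$e^{t^2/2}\Big[e^{\epsilon^2t^2/2}+(e^{K\epsilon^2t^2}-1)^K\Big]\le\exp\Big(\frac{t^2}2+\frac{\epsilon^2t^2}2+K^2\epsilon^2t^2\Big)\le e^{t^2}.$$
This proves (1) under (4). ∎
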